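# Reverse Group Privacy: How Much Noise Can a Joint Analysis of Subsampling and Groups Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group privacy for the composed, Poisson-subsampled Gaussian mechanism can be certified in two ways. The *post-hoc* analysis computes a guarantee for individuals and applies the generic group privacy lemma. The *joint* analysis of Schuchardt et al. is tight and appears far stronger in experiments. We ask how much noise it can save, and answer by proving that the group privacy lemma has a converse for this mechanism. Allowing a factor of two in $\delta$, the largest ratio between the two required noise levels, over all group sizes, sampling rates and numbers of iterations, is
$$1+(1+o(1))\sqrt{\varepsilon/\log(1/\delta)}\qquad\text{for }1\ll\varepsilon\ll\log(1/\delta).$$
No other generic conversion improves the leading constant. For $\varepsilon\to0$, the two analyses agree to first order at the same noise level. For Rényi DP of integer order $\alpha$, the ratio is at most $\sqrt{\alpha/(\alpha-1)}$.

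## 1 Introduction

Amplification by subsampling and group privacy are two standard tools for analyzing differentially private (DP) training [2]. The first says that a record is better protected when it rarely enters a batch. The second turns any guarantee for one record into a guarantee for $K$ records [3].

Applying them one after the other seems wasteful, because the second step ignores that a batch seldom contains many members of the group. Schuchardt et al. [1] therefore analyzed both effects jointly and derived tight mechanism-specific bounds, extending [4, 5]. Their experiments suggest that the post-hoc analysis can be accurate for one iteration but falls far behind under composition. Others report exponentially better scaling of $\varepsilon$ in $K$ [6], or noise savings that grow polynomially with $K$ [7].

However, none of these comparisons limits how loose the post-hoc analysis can be. That requires an inequality in the unusual direction, which deduces from the privacy of groups that individuals are about $K$ times more private. General mechanisms satisfy no such inequality. For instance, randomized response on a bit that one record can flip protects groups exactly as well as individuals.

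We show that the subsampled Gaussian mechanism does satisfy one, uniformly in its parameters. Specifically, we

- prove an exact reverse group privacy inequality for any number of iterations,
- determine the largest possible noise saving of the joint analysis, with its leading constant,
- show that the matching lower bound applies to every conversion from individual to group privacy,
- and give a non-asymptotic counterpart for Rényi DP.

## 2 Background and preliminaries

**Problem setting.** We consider $T$ adaptively composed Gaussian mechanisms with $\ell_2$-sensitivity $1$ under insertion/removal and standard deviation $\sigma=1/\mu$. Each acts on a fresh Poisson sample with rate $r\in(0,1]$. The hockey stick divergence is $H_\alpha(P\|Q)=\sup_E\,[P(E)-\alpha Q(E)]$. We write $\Phi,\varphi$ for the distribution function and density of a standard normal variable $Z$.

**Mixtures.** Let $N\sim Q=\mathcal N(0,I_T)$. Let $B_1,B_2,\dots$ be independent vectors of $T$ independent $\mathrm{Bern}(r)$ entries, and let $S_k=B_1+\dots+B_k$. Let $P^\mu_{\pm k}$ be the law of $N\pm\mu S_k$, and define
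$$\ell_k^\mu=\frac{dP_k^\mu}{dQ},\qquad \delta_k(\varepsilon;\mu)=H_{e^\varepsilon}(P_k^\mu\|Q)=\mathbb E(\ell_k^\mu-e^\varepsilon)_+ .$$
Expectations and norms of functions on $\mathbb R^T$ refer to $Q$, and we omit $\mu$ when it is clear. The function $\log\ell_k$ is a sum of convex increasing functions of the single coordinates. With $R_\mu(z)=e^{\mu z-\mu^2/2}$, we have $\ell_1(z)=\prod_t(1-r+rR_\mu(z_t))$.

**Tight group privacy.** By [1, Theorem 3.8] and composition of dominating pairs [8, Theorem 10], the tight privacy profile for $K$ insertions or removals is
$$\delta_{\rm tight}(\varepsilon)=\max_{a+b=K}H_{e^\varepsilon}(P_a\|P_{-b})\ \ge\ \delta_K(\varepsilon).$$
We write $\delta_{\rm ind}$ for the case $K=1$. By reflection, $\delta_{\rm ind}(\varepsilon)=\max\{H_{e^\varepsilon}(P_1\|Q),H_{e^\varepsilon}(Q\|P_1)\}$.

**Post-hoc group privacy.** The baseline in [1] comes from the proof of [3, Lemma 2.2]:
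$$\delta_{\rm post}(\varepsilon)=\inf_{0\le\varepsilon'\le\varepsilon}\ \delta_{\rm ind}(\varepsilon'/K)\sum_{j=0}^{K-1}e^{j\varepsilon'/K}\ \le\ \inf_{0\le\varepsilon'\le\varepsilon}Ke^{\varepsilon'}\delta_{\rm ind}(\varepsilon'/K).\tag{1}$$
All these profiles are non-increasing in $\sigma$, since adding noise is post-processing. Let $\sigma_{\rm tight}(\varepsilon,\delta)$ and $\sigma_{\rm post}(\varepsilon,\delta)$ be the infimal noise levels at which the respective profile is at most $\delta$.

**Definition 2.1.** The *price of the post-hoc analysis* $\Pi(\varepsilon,\delta)$ is the smallest $c$ such that $\sigma_{\rm post}(\varepsilon,2\delta)\le c\,\sigma_{\rm tight}(\varepsilon,\delta)$ for all $K,r,T$.

Some slack in $\delta$ is necessary. If $K\ge2$ and $1-(1-r)^{KT}=\delta$, then $\sigma_{\rm tight}(\varepsilon,\delta)=0<\sigma_{\rm post}(\varepsilon,\delta)$. Throughout, we write
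$$L=\log(1/\delta),\qquad\rho=\varepsilon/L .$$

**Gaussian inequalities.** We use three classical results.

- *Prékopa [13].* Marginals of log-concave functions are log-concave.
- *Ehrhard [14].* For convex $C,C'$ and $\theta\in[0,1]$, we have $\Phi^{-1}(Q(\theta C+(1-\theta)C'))\ge\theta\Phi^{-1}(Q(C))+(1-\theta)\Phi^{-1}(Q(C'))$.
- *Nelson [15].* For $c\ge1$, let $U_cf(z)=\mathbb Ef(z/c+\sqrt{1-c^{-2}}\,N)$. Then $\|U_cf\|_q\le\|f\|_p$ when $p>1$ and $q-1=c^2(p-1)$.

Note that $U_c\ell_k^\mu=\ell_k^{\mu/c}$. We also use $(x-y)_+\le x^qy^{1-q}$ for $x\ge0$, $y>0$, $q\ge1$.

## 3 Reverse group privacy

We want to turn an attack on one record into a much stronger attack on $K$ records. We first do so with an unchanged test and noise level, which is sharp for small $\varepsilon$. For larger $\varepsilon$, we let the attacker of the group see slightly less noise.

### 3.1 An exact inequality

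The acceptance region of an optimal test is a sublevel set of $\log\ell_k$. The effects of independent group members on such a set compound at least multiplicatively (proofs for this subsection in Appendix A).

**Theorem 3.1.** *Let $C=\{z:\sum_tg_t(z_t)\le y\}$, where the $g_t:\mathbb R\to\mathbb R$ are convex and non-decreasing, and assume $Q(C)>0$. For independent random vectors $X_1,\dots,X_j\in\mathbb R_+^T$, independent of $N$,*
$$\frac{\Pr[N+X_1+\dots+X_j\in C]}{Q(C)}\le\prod_{i=1}^j\frac{\Pr[N+X_i\in C]}{Q(C)}.$$

To pass to privacy parameters, we need two consequences of Ehrhard's inequality.

**Lemma 3.2.** *Let $k\ge1$ and $g=\log\ell_k$.*

*(a) We have $Q(g>0)\le1/2$. If $Q(g>y)\le\Phi(-z)$ with $y,z\ge0$, then $Q(g>\theta y)\le\Phi(-\theta z)$ for all $\theta\in[0,1]$.*

*(b) For $\alpha\ge1$, $H_\alpha(Q\|P_k)\le H_\alpha(P_k\|Q)$. In particular, $\delta_{\rm ind}=\delta_1$ on $[0,\infty)$.*

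**Corollary 3.3.** *Assume $\varepsilon\ge0$ and $\delta_K(\varepsilon)\le\delta<1/2$, and let $\beta=e^\varepsilon/(1-2\delta)$. For $1\le k\le K$ and $j=\lfloor K/k\rfloor$,*
$$\delta_k\Big(\log\big(1+\beta(e^\varepsilon-1)/j\big)\Big)\le\frac{\beta\delta}{j}\qquad\text{and}\qquad\delta_k(\varepsilon)\le\frac{2\beta\delta k}{K}.$$
*In particular, $\delta_{\rm post}(\varepsilon^*)\le\beta e^{\varepsilon^*}\delta$ for $\varepsilon^*=\beta(e^\varepsilon-1)$.*

Thus, for small $\varepsilon$ and $\delta$, the post-hoc analysis recovers both parameters of the tight guarantee up to factors $1+O(\varepsilon+\delta)$. This holds at the same noise level, for all $K,r,T,\sigma$.

### 3.2 The price of the post-hoc analysis

Corollary 3.3 is exponentially lossy in $\varepsilon$. The reason is that $\log\ell_K$ can be far below $K\log\ell_1$ where the latter has a large gradient. But a large gradient also tells the attacker in which direction to look. The next lemma spends a small additional measurement on that direction (proof in Appendix B).

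**Lemma 3.4.** *Assume $\varepsilon\ge0$ and $\delta_K(\varepsilon;\mu)\le\delta\le1/4$. For $\tau,\eta\in(0,1]$, let*
$$\mu_1=\frac{\mu}{\sqrt{1+\tau}},\qquad m=\sqrt{2(\varepsilon+\eta)},\qquad b=\frac{(1+\eta+2\tau)m+\tau\mu/2}{\sqrt\tau}.$$
*Then*
$$Q\big(K\log\ell_1^{\mu_1}\ge\varepsilon+\eta\big)\le\frac{20\,\delta}{\eta^2\,\Phi(-b)}.$$

This leads to our main result (full proof in Appendix C).

**Theorem 3.5.** *(a) If $\varepsilon\ge1$ and $\rho\to0$, then $\Pi(\varepsilon,\delta)\le1+(1+o(1))\sqrt\rho$.*

*(b) There are absolute constants $C_0,\delta_0>0$ such that $\Pi(\varepsilon,\delta)\le1+C_0\sqrt\rho$ for all $\varepsilon\ge1$ and $\delta\le\delta_0$.*

*Proof sketch.* Unless the noise is very small, Lemma 3.4 raises the variance by a factor $1+\tau$ and loses a factor of about $e^{\varepsilon/\tau}$ in probability. By hypercontractivity, a further variance factor $1+\tau'$ gains about $e^{\tau'L}$. The two cancel when $\tau\tau'=\rho$, and $\tau=\tau'=\sqrt\rho$ is the cheapest such choice. When the noise is very small, a direct truncation argument needs only a factor $1+o(\sqrt\rho)$. ∎

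The proof only uses $\delta_K(\varepsilon)\le\delta$. It therefore also covers groups that insert or remove all their records together, as in [5, 6].

### 3.3 Tightness

One might hope to do better with a sharper generic conversion, such as that of $f$-DP [9]. The next result rules this out, already for one iteration (proof in Appendix D).

**Theorem 3.6.** *Let $\varepsilon\ge6$, $\delta<1/8$, and*
$$c_*=\frac{\Phi^{-1}(1-4\delta)}{\sqrt{2(L+\varepsilon-1)}-\sqrt{2(\varepsilon-2)}+\sqrt{2\log(6\varepsilon)}}.$$
*There are $K,r,\sigma$ with $T=1$ such that $\delta_{\rm tight}(\varepsilon)\le\delta$ and the following holds. For every $c\in[1,c_*]$, some mechanism has an individual privacy profile bounded by $\delta_{\rm ind}$ at noise $c\sigma$, but is not $(\varepsilon,2\delta)$-DP for groups of size $K$. In particular, $\Pi(\varepsilon,\delta)\ge c_*$ whenever $c_*\ge1$.*

Since $\Phi^{-1}(1-4\delta)=\sqrt{2L}-o(1)$, Theorems 3.5 and 3.6 together give
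$$\boxed{\ \Pi(\varepsilon,\delta)=1+(1+o(1))\sqrt{\frac{\varepsilon}{\log(1/\delta)}}\qquad\text{as }\varepsilon\to\infty,\ \ \frac{\varepsilon}{\log(1/\delta)}\to0.\ }$$
For fixed $\rho$ and $\delta\to0$, we have $c_*\to\sqrt{1+\rho}+\sqrt\rho$. Hence the order $\sqrt\rho$ in Theorem 3.5(b) is correct for every $\rho$.

### 3.4 Rényi differential privacy

As in [1], let $\Lambda_\alpha(P\|P')=\mathbb E_{P'}(dP/dP')^\alpha$. Here the comparison is non-asymptotic (proof in Appendix E).

**Theorem 3.7.** *(a) Let $\alpha>1$. Any mechanism with $\Lambda_{\alpha K}\le A$ for all neighboring datasets has $\Lambda_\alpha\le A$ for groups of size $K$.*

*(b) Let $\alpha\ge2$ be an integer and $\mu'=\mu\sqrt{1-1/\alpha}$. Then*
$$\max\big\{\Lambda_{\alpha K}(P_1^{\mu'}\|Q),\ \Lambda_{\alpha K}(Q\|P_1^{\mu'})\big\}\le\Lambda_\alpha(P_K^\mu\|Q).$$

Part (a) is the usual Hölder argument [10, 16] with optimized exponents, and part (b) is its converse. So the post-hoc Rényi guarantee at noise $\sigma\sqrt{\alpha/(\alpha-1)}$ is at least as strong as the tight one at noise $\sigma$.

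### 3.5 Limitations and future work

**Limitations.** We did not optimize $C_0$, $\delta_0$ or the $o(1)$ term, so Theorem 3.5 gives no numerical guarantee at a specific $\delta$. The joint analysis also remains worth using: at $\varepsilon=2$ and $\delta=10^{-6}$, the leading term $\sqrt\rho$ is about $0.38$.

**Future work.** Our proofs use the convexity of the privacy loss, which fails for Laplace noise. The Laplace case is open, as is the exact limit of $\Pi$ at fixed $\rho$.

## 4 Worked example

For $\sigma=5$, $r=10^{-3}$, $K=16$, $\varepsilon=2$ and $\delta=10^{-6}$, it is reported in [1, Section 4.2] that the post-hoc analysis permits fewer than 100 iterations and the tight analysis more than 1000. The post-hoc side can be bounded by hand.

By equation (6) in Appendix E, one iteration has $\Lambda_{161}(P_1\|Q)=\mathbb Ee^{0.02I(I-1)}$ with $I\sim\mathrm{Binom}(161,r)$. This is at most
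$$1+\sum_{i=2}^{161}\frac{0.161^i}{i!}\big(e^{0.02i(i-1)}-1\big)\le1+6.4\cdot10^{-4}.$$
Indeed, the terms $i=2,3,4$ sum to less than $6.27\cdot10^{-4}$, and $i!\ge(i/e)^i$ bounds each later term by $10^{-i}$.

For $T=1000$, we get $\delta_{\rm ind}(1/8)\le e^{0.64-160/8}<4\cdot10^{-9}$. The sum in (1) is below $48$, so $\delta_{\rm post}(2)<2\cdot10^{-7}$. Evaluated exactly, the post-hoc analysis therefore also permits 1000 iterations at the stated parameters. We have not traced the cause of the discrepancy.

## 5 Related work

**Group privacy amplification.** Tight Gaussian mixture bounds were developed in [4, 5, 6] and extended to mixed insertions and removals in [1]. Schuchardt et al. observed numerically that the post-hoc bound improves for large $\sigma$ and small $r$. Ganesh [5] plots $K$ times the individual $\varepsilon$ as a lower reference curve, without a proof. To our knowledge, no reverse inequality or uniform bound on the noise ratio was known.

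**Reported gaps.** The comparisons in [5, 6] fix the noise and show that the post-hoc $\varepsilon$ can blow up. Theorem 3.5 says that a bounded increase in noise removes this effect. Jiang et al. [7] obtain a gain of order $K^{0.58}$ over Mironov's conversion [10]. By Theorem 3.7, a better generic conversion leaves a gain of at most $\sqrt2$ in Gaussian noise at integer orders.

**Central limit theorems.** Gaussian limits of DP-SGD [9] describe its privacy as $T\to\infty$ with $\sigma$ and $r\sqrt T$ fixed. They are not uniform in the parameters, and the worst case of Theorem 3.6 lies outside their scope.

**Proof techniques.** Negative dependence after conditioning on a sum goes back to Efron [17] and Joag-Dev and Proschan [18]. Applying Ehrhard's inequality to the distribution of a convex function is standard [19, 20]. For $k=1$, Lemma 3.2(b) is the inequality of Conjecture 12 in [12]; we prove it as a tool and claim no priority for it. The stopping argument in Lemma C.1 is that of Hoffmann-Jørgensen [21].

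## 6 Conclusion

For the subsampled Gaussian mechanism, privacy for groups of size $K$ is nearly equivalent to $K$ times stronger privacy for individuals. A joint analysis can save noise, but the largest saving is governed by $\sqrt{\varepsilon/\log(1/\delta)}$. It stays bounded however large the group is and however long training runs.

## A Proofs for Section 3.1

### A.1 Proof of Theorem 3.1

Let $v(x)=\Pr[N+x\in C]>0$. Differentiating under the integral gives $\nabla^2\log v(x)=\mathrm{Cov}(Y)-I$, where $Y$ is $N+x$ conditioned on $C$. We show that every entry of this matrix is non-positive.

**Diagonal entries.** Since $C$ is convex, $v$ is log-concave by Prékopa's theorem.

**Off-diagonal entries.** Fix $s\ne t$, and let $F$ be the distribution function of $\sum_{u\ne s,t}g_u(N_u+x_u)$. The set $\{(w,c):\sum_{u\neq s,t} g_u(w_u)\le c\}$ is convex, so $F$ is log-concave by Prékopa's theorem. Hence $F(c)F(c-p-q)\le F(c-p)F(c-q)$ for $p,q\ge0$.

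The pair $(Y_s,Y_t)$ has density
$$f(a,b)\propto\varphi(a-x_s)\,\varphi(b-x_t)\,F\big(y-g_s(a)-g_t(b)\big).$$
As $g_s$ and $g_t$ are non-decreasing, $f(a,b)f(a',b')\le f(a,b')f(a',b)$ whenever $a<a'$ and $b<b'$. Therefore
$$\mathrm{Cov}(Y_s,Y_t)=\int_{a<a',\,b<b'}(a'-a)(b'-b)\big[f(a,b)f(a',b')-f(a,b')f(a',b)\big]\le0 .$$

**Conclusion.** For $x,x'\in\mathbb R_+^T$,
$$\log\frac{v(x+x')v(0)}{v(x)v(x')}=\int_0^1\!\!\int_0^1x^\top\nabla^2\log v(\theta x+\theta'x')\,x'\,d\theta\,d\theta'\le0 .$$
By induction, $v(\sum_iX_i)/v(0)\le\prod_i\big(v(X_i)/v(0)\big)$. Take expectations and use independence. ∎

### A.2 Proof of Lemma 3.2

The function $g$ is convex, unbounded above and strictly increasing in each coordinate. By Ehrhard's inequality, $y\mapsto\Phi^{-1}(Q(g\le y))$ is a concave increasing bijection from $(\inf g,\infty)$ to $\mathbb R$. Its inverse $G$ is convex and increasing, and $g(N)$ has the law of $G(Z)$.

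**Part (a).** Jensen's inequality gives $G(0)\le\mathbb EG(Z)\le\log\mathbb Ee^{G(Z)}=0$, which is the first claim. If $G(z)\le y$, convexity gives $G(\theta z)\le\theta y$, which is the second.

**Part (b).** For $\alpha=1$ both sides are equal, so let $\alpha=e^\varepsilon>1$. If $G>-\varepsilon$ everywhere, the left side vanishes. Otherwise, $G(a)=-\varepsilon$ and $G(b)=\varepsilon$ for some $a<b$. Write the affine function through these two points as $\log(\kappa R_s)$ with $\kappa,s>0$. It lies above $G$ on $[a,b]$ and below $G$ elsewhere.

For $w\in[0,1]$, let
$$\psi_w(u)=(u-\alpha)_+-(1-\alpha u)_+-w(u-1).$$
This function is non-increasing on $[1/\alpha,\alpha]$, and non-decreasing on $[0,1/\alpha]$ and on $[\alpha,\infty)$. Hence $\psi_w(e^G)\ge\psi_w(\kappa R_s)$ pointwise. Since $\mathbb Ee^{G(Z)}=1$,
$$H_\alpha(P_k\|Q)-H_\alpha(Q\|P_k)=\mathbb E\psi_w(e^{G(Z)})\ge\mathbb E\psi_w(\kappa R_s(Z)).$$

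*Case 1: $\kappa\ge1$.* Take $w=0$. As $\psi_0$ is non-decreasing, the right side is at least $\mathbb E\psi_0(R_s(Z))$. This is zero by the symmetry of the pair $\mathcal N(s,1),\mathcal N(0,1)$.

*Case 2: $\kappa<1$.* Take $w=1$, so that $\psi_1(u)=\min(1,\alpha u)-\min(\alpha,u)$. Completing the square gives
$$\mathbb E\min(x,yR_s(Z))=\sqrt{xy}\;h\big(\log(x/y)\big),\qquad h(c)=e^{-s^2/8}\,\mathbb Ee^{-|sZ-c|/2}.$$
The function $h$ is a convolution of even log-concave functions, so it is even and non-increasing in $|c|$. The right side thus equals $\sqrt{\alpha\kappa}\,[h(\varepsilon+\log\kappa)-h(\varepsilon-\log\kappa)]\ge0$. ∎

### A.3 Proof of Corollary 3.3

Let $\alpha=1+\beta(e^\varepsilon-1)/j$, $C=\{\ell_k\le\alpha\}$, $t=1-Q(C)$ and $D_i=Q(C)-P_i(C)\ge0$. Lemma 3.2 gives $t\le1/2$ and
$$P_K(C)\ge e^{-\varepsilon}(Q(C)-\delta)\ge Q(C)/\beta .$$
Since $C$ is a decreasing set, $P_K(C)\le P_{jk}(C)$. Theorem 3.1 with $j$ blocks of $k$ members then yields
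$$\frac{jD_k}{Q(C)}\le j\log\frac{Q(C)}{P_k(C)}\le\log\frac{Q(C)}{P_K(C)}\le\frac{D_K}{P_K(C)}\le\frac{\beta D_K}{Q(C)} .$$
By assumption, $D_K\le(e^\varepsilon-1)t+\delta$. Hence $H_\alpha(P_k\|Q)=D_k-(\alpha-1)t\le\beta\delta/j$.

If $j\ge\beta$, then $\alpha\le e^\varepsilon$, so $\delta_k(\varepsilon)\le\beta\delta/j$. If $j<\beta$, the same bound follows from $\delta_k(\varepsilon)\le\delta_K(\varepsilon)$, which holds because $\{\ell_k>e^\varepsilon\}$ is an increasing set. Now use $j\ge K/(2k)$.

The last claim is (1) with $k=1$ and $\varepsilon'=K\log(1+\varepsilon^*/K)\le\varepsilon^*$. ∎

## B Proof of Lemma 3.4

Let $g=\log\ell_1^{\mu_1}$ and $E=\{y:Kg(y)\ge\varepsilon+\eta\}$.

**Splitting the observation.** Rotating $N+\mu S$ together with fresh Gaussian noise produces
$$y=\mu_1S+N',\qquad\xi=\sqrt\tau\mu_1S+N'',$$
with independent standard Gaussian vectors $N',N''$. Here $S=S_k$ under $P_k$ and $S=0$ under $Q$. As functions of $y$, define
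$$p_t=\frac{rR_{\mu_1}(y_t)}{1-r+rR_{\mu_1}(y_t)},\qquad s=\mu_1\|p\|_2,\qquad n=p/\|p\|_2 .$$
Let $\theta=\theta(y)\in(0,1]$, to be chosen below, and set $\zeta=\theta\langle n,\xi\rangle+\sqrt{1-\theta^2}\,Z$. Given $(S,y)$, the variable $\zeta$ is normal with variance $1$ and mean $u=\sqrt\tau\theta\mu_1\langle n,S\rangle$. Under $Q$, it is standard normal and independent of $y$.

**Likelihood ratio.** For a group of size $k$, the likelihood ratio of $(y,\zeta)$ is
$$\tilde\ell_k=\mathbb E\exp\Big(\mu_1\langle S_k,y\rangle-\tfrac{\mu_1^2}{2}\|S_k\|_2^2+\zeta u-\tfrac{u^2}{2}\Big)=e^{kg(y)}\,\tilde{\mathbb E}\exp\Big(-\mu_1^2\sum_{i<j}\langle B_i,B_j\rangle+\zeta u-\tfrac{u^2}{2}\Big).$$
Both expectations are over $B_1,\dots,B_k$. Under $\tilde{\mathbb E}$, their entries are independent $\mathrm{Bern}(p_t)$ variables. With $M=\theta ks$, we have
$$\mu_1^2\,\tilde{\mathbb E}\langle B_i,B_j\rangle=s^2,\qquad\tilde{\mathbb E}u=\sqrt\tau M,\qquad\widetilde{\mathrm{Var}}\,u\le\tau\theta^2k\mu_1^2\sum_tn_t^2p_t\le\tau\mu M ,$$
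where the last step uses $p_t\le\|p\|_2$. For $\zeta\ge b$, Jensen's inequality gives
$$\log\tilde\ell_k\ge kg(y)-\frac{k(k-1)s^2}{2}+M\Big((1+\eta+2\tau)m-\frac{\tau M}{2}\Big).\tag{2}$$

**Choosing the group size.** Let $\mathcal K=\{\min(K,\lceil(1+\eta)^i\rceil):i\ge0\}$. Summing a geometric series gives $\sum_{k\in\mathcal K}k\le5K/\eta$. For each $y\in E$, we choose $k\in\mathcal K$ and $\theta$ so that the right side of (2) is at least $\varepsilon+\eta=m^2/2$. Note that $g>0$ on $E$.

*Case 1: $s\ge m$.* Take $k=1$ and $\theta=m/s$. Then $M=m$, and the right side is at least $m^2$.

*Case 2: $s<m\le Ks$.* Take $\theta=1$ and the least $k\in\mathcal K$ with $ks\ge m$. Minimality gives $(k-1)s\le(1+\eta)m$, so $m\le M\le3m$. The right side is at least $M(1+\eta)m/2\ge m^2/2$.

*Case 3: $Ks<m$.* Take $\theta=1$ and $k=K$. Then $M<m$, and the right side is at least $Kg(y)\ge\varepsilon+\eta$.

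**Summation.** Let $E_k\subseteq E$ be the set on which $k$ is chosen. The event $\{y\in E_k,\ \zeta\ge b\}$ has probability $Q(E_k)\Phi(-b)$ under $Q$, and $\tilde\ell_k\ge e^\varepsilon(1+\eta)$ on it. By data processing and Corollary 3.3,
$$\eta e^\varepsilon Q(E_k)\Phi(-b)\le\delta_k(\varepsilon;\mu)\le4e^\varepsilon\delta k/K .$$
Summing over $k\in\mathcal K$ proves the lemma. ∎

## C Proof of Theorem 3.5

Part (a) follows from the next statement, because $\omega$ is arbitrary.

**Claim.** *Fix $\omega>0$, and let $\varepsilon\ge1$ and $\rho\to0$. If $\delta_K(\varepsilon;\mu)\le\delta$, then $\delta_{\rm post}(\varepsilon)\le(1+o(1))\delta$ at noise $(1+(1+\omega)\sqrt\rho)/\mu$.*

We prove the Claim in C.1–C.3, for $\rho$ sufficiently small. All asymptotic notation is uniform in $K,r,T,\mu$. Let $\lambda=Kr$ and $\Delta=\sqrt{\varepsilon L}=L\sqrt\rho$. Then $L\ge1/\rho\to\infty$, $\Delta=o(L)$, and $\varepsilon+\log L=o(\Delta)$.

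### C.1 Two tools

**Lemma C.1.** *Let $\nu,u,x>0$ with $r(u-1)\le x$, and let $V_s=\prod_{t\le s}\big(1-r+r\min(R_\nu(z_t),u)\big)$. Assume $(1+x)^2\,Q(\max_sV_s>1+x)\le\vartheta\le1/2$. Then, for every integer $j\ge1$,*
$$\mathbb E\big(\ell_1^\nu-(1+x)^{2j}\big)_+\le Tr\,\mathbb E(R_\nu(Z)-u)_++2x(2+x)\vartheta^j .$$

*Proof.* We have $\ell_1^\nu\ge V_T$ and $\mathbb E(\ell_1^\nu-V_T)=1-(1-r\mathbb E(R_\nu(Z)-u)_+)^T$. This is at most the first term.

When $V$ first exceeds $1+x$, it is at most $(1+x)^2$, and its later factors are independent of the past. By induction,
$$Q\big(\max_sV_s>(1+x)^{2i}\big)\le Q\big(\max_sV_s>1+x\big)^i .$$
Integrating this tail gives $\mathbb E(V_T-(1+x)^{2j})_+\le\sum_{i\ge j}x(2+x)\vartheta^i$. ∎

**The maximum test.** Define $z_0$ by $T\Phi(-z_0)=\delta e^{-\varepsilon}/L$, and let
$$J(z)=\Phi(\mu-z)-\Phi(-z)=\mathbb E[R_\mu(Z)-1;\ Z>z].$$
The group guarantee gives $P_K(\max_tz_t>z_0)\le(1+1/L)\delta$. Theorem 3.1, applied to each coordinate separately, gives
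$$P_K(\max_tz_t\le z_0)\le\big(1-rJ(z_0)/\Phi(z_0)\big)^{KT}\le e^{-\lambda TJ(z_0)}.$$
Together with $J(z_0)\ge(R_\mu(z_0)-1)\Phi(-z_0)$, this shows
$$\lambda TJ(z_0)\le(1+o(1))\delta,\qquad\lambda(R_\mu(z_0)-1)\le2Le^\varepsilon .\tag{3}$$

### C.2 Small noise: $\mu^2>\rho^{1/4}L$

Let $\kappa=4(\varepsilon+8\log L)/\mu^2$ and $\nu=(1-\kappa)\mu$. Since $\rho\ge1/L$, we have $\kappa=o(\sqrt\rho)$. It thus suffices to bound $\delta_{\rm post}$ at noise $1/\nu$.

First, $\lambda\le1/2$. Otherwise some member is sampled in the first iteration with probability above $1/3$. Then $P_K(z_1>\mu)\ge1/6>e^{\varepsilon-\mu^2/2}+\delta$, contradicting the group guarantee.

Let $W_\mu(y)=R_\mu(y+\mu)=e^{\mu y+\mu^2/2}$. Then $\mathbb E[R_\mu(Z)f(R_\mu(Z))]=\mathbb Ef(W_\mu(Z))$ for all $f\ge0$, and
$$W_\nu=W_\mu^{1-\kappa}e^{-\kappa(1-\kappa)\mu^2/2}\le W_\mu^{1-\kappa}e^{-\varepsilon}L^{-8}.\tag{4}$$
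We apply Lemma C.1 with $u=L^{-6}/\lambda$ and $x=1/(KL^2)\ge ru$.

**Truncated mass.** By (3), $\lambda W_\mu(z_0-\mu)\le3Le^\varepsilon$. Using (4) and $\lambda\le1$, we get $\lambda W_\nu(z_0-\mu)\le3L^{-7}\le\lambda u$. Therefore
$$\lambda T\,\mathbb E(R_\nu(Z)-u)_+\le\lambda T\Pr[W_\nu(Z)>u]\le\lambda T\big(J(z_0)+\Phi(-z_0)\big)\le(1+o(1))\delta .$$

**Variance.** Let $f$ be the one-iteration likelihood ratio of the group, so that $\ell_K(z)=\prod_tf(z_t)$. We have
$$(\mathbb E\sqrt f)^T=\mathbb E\sqrt{\ell_K}\ge e^{-\varepsilon/2}\,\mathbb E\min(\ell_K,e^\varepsilon)\ge e^{-\varepsilon/2}(1-\delta).$$
Hence $T\,\mathbb E(\sqrt f-1)^2=2T(1-\mathbb E\sqrt f)=O(\varepsilon)$.

For $z\ge\mu$ we have $R_\mu(z)\ge4$. Keeping only the components with zero or one sampled member gives
$$f(z)\ge1-\lambda+\lambda(1-\lambda)R_\mu(z)\ge1+\lambda R_\mu(z)/4 .$$
For $a\ge0$, $(\sqrt{1+a/4}-1)^2$ is at least a constant multiple of $a\min(a,1)$. It follows that
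$$\lambda T\,\mathbb E[\min(\lambda W_\mu(Z),1);\ Z\ge0]=O(\varepsilon).$$
On $[0,\infty)$, (4) gives $W_\nu\le L^{-6}W_\mu$. Since $W_\nu$ is increasing,
$$\lambda^2T\,\mathbb E\min(R_\nu(Z),u)^2\le\lambda T\,\mathbb E\min(\lambda W_\nu(Z),L^{-6})\le2\lambda T\,\mathbb E[\min(\lambda W_\nu(Z),L^{-6});\ Z\ge0]=O(\varepsilon L^{-6}).$$

**Conclusion.** Since $\mathbb E\min(R_\nu(Z),u)\le1$, the value $\log V_s$ is at most the centered partial sum of the variables $r\min(R_\nu(z_t),u)$. Kolmogorov's maximal inequality and $\log(1+x)\ge x/2$ give
$$Q(\max_sV_s>1+x)=O(\varepsilon L^{-2})=o(1).$$
So Lemma C.1 applies with $\vartheta=e^{-2}$ and $j=\lceil L\rceil$. With $\varepsilon'=2j/L^2=o(1)$, we have $(1+x)^{2j}\le e^{\varepsilon'/K}$, and thus
$$K\delta_1(\varepsilon'/K;\nu)\le(1+o(1))\delta+6\delta^2 .$$
The Claim follows from (1) and Lemma 3.2(b).

### C.3 Moderate and large noise: $\mu^2\le\rho^{1/4}L$

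**Step 1: A crude tail bound.** We show that some $A=e^{O(\varepsilon+\log L)}$ satisfies
$$K\,\mathbb E(\ell_1^\mu-1-A/K)_+=o(\delta e^{-\varepsilon}).\tag{5}$$
Since $z_0\ge(1-o(1))\sqrt{2L}$, we have $z_0-\mu\ge\sqrt L$. Let $d=(\varepsilon+\log L)/\sqrt L$ and $u=R_\mu(z_0+d)\ge1$. Then
$$\mathbb E(R_\mu(Z)-u)_+\le J(z_0+d)=\int_{z_0-\mu}^{z_0}\varphi(w+d)\,dw\le e^{-d\sqrt L}J(z_0)=\frac{e^{-\varepsilon}}{L}J(z_0).$$
We have $e^{\mu d}\le Le^\varepsilon$. Also $e^{\mu d}\le R_\mu(z_0)$, because $d\le\sqrt L\le z_0-\mu/2$. By (3),
$$\lambda(u-1)=\lambda e^{\mu d}(R_\mu(z_0)-1)+\lambda(e^{\mu d}-1)\le4L^2e^{2\varepsilon}=:A_1 .$$

We apply Lemma C.1 with $\nu=\mu$ and $x=A_1/K$. The partial products of $\ell_1^\mu$ form a martingale that dominates $V$, and Corollary 3.3 gives $\mathbb E(\ell_1^\mu-1-2e^{2\varepsilon}/K)_+\le2e^\varepsilon\delta/K$. By Doob's inequality,
$$Q(\max_sV_s>1+x)\le\frac{2e^\varepsilon\delta}{A_1-2e^{2\varepsilon}}\le\delta .$$
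Take $\vartheta=(1+A_1)^2\delta$, $j=2$ and $A=(1+A_1)^4$, so that $(1+x)^4\le1+A/K$. The left side of (5) is then at most $2\delta e^{-\varepsilon}/L+e^{O(\varepsilon+\log L)}\delta^2$, as required. By data processing, (5) also holds with any smaller value in place of $\mu$.

**Step 2: A sharp quantile bound.** Apply Lemma 3.4 with $\tau=\sqrt\rho$ and $\eta=1/L$. Since $\tau\mu\le\rho^{1/8}\sqrt\varepsilon=o(m)$, we get $b^2/2=(1+o(1))\varepsilon/\tau=(1+o(1))\Delta$. Writing $\ell=\ell_1^{\mu_1}$, this gives
$$Q(K\log\ell>\varepsilon+1/L)\le\Phi(-z)\qquad\text{for some }z>0\text{ with }z^2/2=L-(1+o(1))\Delta .$$
Lemma 3.2(a) with $\theta=(\varepsilon-1/L)/(\varepsilon+1/L)\ge1-2/L$ yields
$$t:=Q(K\log\ell>\varepsilon-1/L)\le e^{-\theta^2z^2/2}\le e^{-L+(1+o(1))\Delta}.$$

**Step 3: Hypercontractivity.** Let $\alpha_0=e^{(\varepsilon-1/L)/K}\ge1$, so that $e^{\varepsilon/K}-\alpha_0\ge1/(KL)$. Pointwise,
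$$\ell\le\alpha_0+\frac AK\mathbf 1\{\ell>\alpha_0\}+(\ell-1-A/K)_+ .$$
Let $c^2=1+(1+\omega)\sqrt\rho$. Fix $p$, depending only on $\omega$, with $(1+\omega)(1-1/p)\ge1+\omega/2$. Then $q=1+c^2(p-1)$ is bounded and satisfies $q/p\ge1+(1+\omega/2)\sqrt\rho$.

Apply $U_c$, which preserves order and expectations. By (5) and Nelson's inequality,
$$K\delta_1(\varepsilon/K;\mu_1/c)\le o(\delta e^{-\varepsilon})+\mathbb E\big(A\,U_c\mathbf 1\{\ell>\alpha_0\}-1/L\big)_+\le o(\delta e^{-\varepsilon})+L^{q-1}A^q\,t^{q/p}.$$
The logarithm of the last term is at most
$$o(\Delta)-\big(L-(1+o(1))\Delta\big)\big(1+(1+\omega/2)\sqrt\rho\big)=-L-(\omega/2-o(1))\Delta .$$
As $\varepsilon=o(\Delta)$, this term is also $o(\delta e^{-\varepsilon})$. By (1) with $\varepsilon'=\varepsilon$ and Lemma 3.2(b), $\delta_{\rm post}(\varepsilon)=o(\delta)$ at noise
$$c\sqrt{1+\tau}/\mu\le(1+(1+\omega)\sqrt\rho)/\mu .$$
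This proves the Claim.

### C.4 Proof of part (b)

By the Claim with $\omega=1$, there is an absolute $\rho_0>0$ with the following property. If $\varepsilon\ge1$, $\rho\le\rho_0$ and $\delta_K(\varepsilon;\mu)\le\delta$, then $\delta_{\rm post}(\varepsilon)\le3\delta/2$ at noise $(1+2\sqrt\rho)/\mu$. It remains to treat $\rho>\rho_0$.

Let $\delta'=4\delta/3$ and $\varepsilon_0=\rho_0\log(1/\delta')$. If $\delta_0$ is small enough, then $1\le\varepsilon_0\le\varepsilon$ and $L/\varepsilon_0=O(1)$. Set
$$q=1+4L/\varepsilon_0,\qquad c^2=2q\varepsilon/\varepsilon_0=O(\rho),\qquad p=1+(q-1)/c^2 .$$
The function $f=\min(\ell_K^\mu,e^\varepsilon)$ satisfies $\mathbb E(\ell_K^\mu-f)\le\delta$ and $\mathbb Ef^p\le e^{\varepsilon(p-1)}$. Nelson's inequality gives $\mathbb E(U_cf)^q\le e^{\varepsilon q(q-1)/c^2}=e^{\varepsilon_0(q-1)/2}$. Hence
$$\delta_K(\varepsilon_0;\mu/c)\le\delta+e^{-\varepsilon_0(q-1)}\,\mathbb E(U_cf)^q\le\delta+\delta^2\le\delta' .$$
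Applying the property above to $(\varepsilon_0,\delta')$ gives $\delta_{\rm post}(\varepsilon)\le\delta_{\rm post}(\varepsilon_0)\le2\delta$ at noise $c(1+2\sqrt{\rho_0})/\mu=O(\sqrt\rho)/\mu$. ∎

## D Proof of Theorem 3.6

Set
$$d=\sqrt{2(\varepsilon-2)},\quad z_*=\sqrt{2(L+\varepsilon-1)}-d,\quad\mu=\sqrt{2\log(6\varepsilon)},\quad\lambda=\tfrac12e^{-\mu z_*},$$
and let $K=\lceil\varepsilon\rceil$, $r=\lambda/K$ and $\sigma=1/\mu$. Note that $z_*>0$ and $z_*^2/2+z_*d=L+1$.

**The group is private.** Let $a+b=K$. Since $\Pr[S_a=i]\le\lambda^i/i!$,
$$\ell_a(z)\le\sum_{i\ge0}\frac1{i!}\,e^{i\mu(z-z_*)-i^2\mu^2/2}\le e^{1+(z-z_*)_+^2/2}.$$
Thus $\ell_a\le e^{\varepsilon-1}$ on $(-\infty,z_*+d]$. Moreover, $P_{-b}\ge(1-r)^bQ\ge Q/2$ as measures. A Chernoff bound with parameter $z_*$, using $\mathbb Ee^{z_*\mu S_a}\le\exp(\lambda e^{\mu z_*})\le e$, gives
$$H_{e^\varepsilon}(P_a\|P_{-b})\le P_a(z>z_*+d)\le e^{1-z_*^2/2-z_*d}=\delta .$$

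**No generic conversion certifies this.** Let $1\le c\le c_*$. The half-line $z\ge c(z_*+\mu)$ has $Q$-probability at least $4\delta$. On it, $\lambda R_{\mu/c}(z)\ge\frac12e^{\mu^2/2}=3\varepsilon$, and therefore $\ell_1^{\mu/c}\ge1+5\varepsilon/(2K)$.

Define
$$t_k=\min\Big\{4\delta,\ \delta e^{-\varepsilon}\big(1+\tfrac{5\varepsilon}{2K}\big)^k\Big\},$$
and consider the mechanism that outputs a $\mathrm{Bern}(t_{|x|})$ bit on dataset $x$.

The threshold test with $Q$-probability $t_k$ has $P_1^{\mu/c}$-probability at least $t_{k+1}$. Mixing it with an independent $\mathrm{Bern}(t_k)$ bit shows that $(\mathrm{Bern}(t_{k+1}),\mathrm{Bern}(t_k))$ is a post-processing of $(P_1^{\mu/c},Q)$. So the individual profile of this mechanism is bounded by $\delta_{\rm ind}$ at noise $c\sigma$.

Finally, $K\ge\varepsilon\ge6$ gives $(1+\frac{5\varepsilon}{2K})^K\ge3.5^\varepsilon\ge4e^\varepsilon$. Hence $t_K-e^\varepsilon t_0=3\delta>2\delta$. ∎

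## E Proof of Theorem 3.7

**Part (a).** Let $M_0,\dots,M_K$ be the output distributions along a path of neighboring datasets, and let $p_i=\alpha K/(\alpha K-i)$. The exponents $\alpha K-i$ and $p_{i+1}/p_i$ are conjugate. For $f\ge0$, Hölder's inequality gives
$$\|f\|_{L^{p_i}(M_i)}\le\Lambda_{\alpha K-i}(M_i\|M_{i+1})^{1/(\alpha K)}\,\|f\|_{L^{p_{i+1}}(M_{i+1})}.$$
Since $\Lambda_\beta$ is non-decreasing in $\beta\ge1$, chaining these bounds yields $\mathbb E_{M_0}f\le A^{1/\alpha}\|f\|_{L^{\alpha/(\alpha-1)}(M_K)}$. By duality, $\Lambda_\alpha(M_0\|M_K)\le A$.

**Part (b).** Split $\{1,\dots,\alpha K\}$ into $\alpha$ blocks of size $K$. Expanding $(\ell_K^\mu)^\alpha$ and integrating over $Q$ gives
$$\Lambda_\alpha(P_K^\mu\|Q)=\mathbb E\exp\Big(\mu^2\sum_{\substack{i<j\\ \text{in different blocks}}}\langle B_i,B_j\rangle\Big).\tag{6}$$
The $B_i$ are exchangeable, so we may choose the partition uniformly at random. A fixed pair is then separated with probability $(\alpha K-K)/(\alpha K-1)\ge1-1/\alpha$. Jensen's inequality over the partition and $\langle B_i,B_j\rangle\ge0$ give
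$$\Lambda_\alpha(P_K^\mu\|Q)\ge\mathbb E\exp\Big(\mu'^2\sum_{i<j}\langle B_i,B_j\rangle\Big)=\Lambda_{\alpha K}(P_1^{\mu'}\|Q).$$
The last equality is (6) with $\alpha K$ blocks of size one.

For the other direction, Mironov, Talwar and Zhang [11] prove that $\Lambda_\beta(Q\|P_1)\le\Lambda_\beta(P_1\|Q)$ for $T=1$ and all $\beta\ge1$. Both sides are multiplicative over iterations, which completes the proof. ∎
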